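# A short proof of strong convergence of a shrinking projection method for a finite family of Lipschitz pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Pseudocontractive mapping; Shrinking projection algorithm; Common fixed point

**Abstract.** Tang, Peng and Liu proved strong convergence of an Ishikawa-type shrinking projection method for finitely many $L$-Lipschitz pseudocontractive self-mappings of a closed convex subset of a real Hilbert space, assuming that they have a common fixed point. We give a short, self-contained proof based on one Lipschitz estimate, used twice. It needs neither weak convergence nor the demiclosedness principle. As in the original theorem, the inner step sizes tend to zero. The outer step sizes may lie in any compact subinterval of $(0,1/(1+L))$, instead of $(0,1/(1+L)^2)$. The same argument applies to finitely many Lipschitz monotone operators with a common zero.

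## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. If a set $K\subseteq H$ has a unique point nearest to $x$, that point is written $P_Kx$.

**Definition 1.1** ([1]). We call $T:C\to C$ *pseudocontractive* if

$$\langle (I-T)x-(I-T)y,\;x-y\rangle\ge 0\quad\text{for all }x,y\in C, \tag{1.1}$$

and *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in C$.

Ishikawa [2] approximated fixed points of Lipschitz pseudocontractions on compact convex sets by a two-step iteration. Mann's one-step iteration can fail for this class [3]. For nonexpansive mappings, Nakajo and Takahashi [4] obtained strong convergence without compactness by adding a projection step. Takahashi, Takeuchi and Kubota [5] then introduced the shrinking projection method, which projects one initial point onto a decreasing sequence of convex sets.

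Yao, Liou and Marino [6] adapted that method to a single Lipschitz pseudocontraction. Tang, Peng and Liu added an Ishikawa step, first for one mapping [7] and then for mappings $T_1,\dots,T_N$ [8]. Their algorithm starts from $x_0\in H$, $C_1=C$ and $x_1=P_{C_1}x_0$, and for $n\ge1$ sets

$$\begin{cases}
z_n=(1-\beta_n)x_n+\beta_nT_{[n]}x_n,\\
y_n=(1-\alpha_n)x_n+\alpha_nT_{[n]}z_n,\\
C_{n+1}=\{z\in C_n:\ \|\alpha_n(I-T_{[n]})y_n\|^2\le 2\alpha_n\langle x_n-z,(I-T_{[n]})y_n\rangle\\
\qquad\qquad+\,2\alpha_n\beta_nL\|x_n-T_{[n]}x_n\|\,\|y_n-x_n+\alpha_n(I-T_{[n]})y_n\|\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{1.2}$$

Here $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$. Their main result is as follows.

**Theorem 1.1** ([8, Theorem 3.1]). *Suppose that $T_i:C\to C$ is pseudocontractive and $L_i$-Lipschitz with $L_i\ge1$ for $i=1,\dots,N$, and that $F=\bigcap_{i=1}^NF(T_i)\ne\emptyset$. Put $L=\max_iL_i$. If $a,b,\alpha_n,\beta_n\in(0,1)$ satisfy $b\le\alpha_n<\alpha_n(1+L)^2<a$ and $\beta_n\to0$, then the iterates $x_n$ of (1.2) converge strongly to $P_Fx_0$.*

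The proof in [8] has three parts. A long expansion of $\|x_n-p-\alpha_n(I-T_{[n]})y_n\|^2$, for $p\in F$, shows that $F\subseteq C_n$. A second group of estimates shows that $x_n-T_ix_n\to0$ for every $i$. Weak compactness, the demiclosedness principle and a weak-to-strong convergence lemma finish the argument.

We know of no other proof of Theorem 1.1, but it is known how to avoid the third part in shrinking projection methods. Kimura and Takahashi [9] obtain convergence of the iterates from Mosco convergence of the sets, and Bauschke, Chen and Wang [10, Lemma 1.2] show directly that the iterates form a Cauchy sequence. These arguments still leave one to prove that $F\subseteq C_n$ and that the limit lies in $F$. He and Shi [11] give a general framework that covers the half-spaces of [6]. They quote the inclusion of the fixed point set in those half-spaces from earlier work, and they use demiclosedness.

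In this paper we replace the first two parts by the single estimate (3.2) below. One line of algebra turns it into $F\subseteq C_n$, and the triangle inequality turns it into the bound needed to identify the limit. Between these two steps we use the known Cauchy argument, as in [10]. The estimate is a norm form of the Lipschitz bound inside [8, (3.2)]. We read it as saying that $y_n$ is an inexact proximal point which determines a half-space containing $F$, a viewpoint due to Solodov and Svaiter [12]. No result of these papers is invoked in the proofs.

## 2. Preliminaries

We write $\to$ for convergence in norm. Besides the existence and uniqueness of projections onto nonempty closed convex sets, we need only the following standard inequality.

**Lemma 2.1.** *If $K\subseteq H$ is nonempty, closed and convex, $x_0\in H$ and $x=P_Kx_0$, then*

$$\|z-x\|^2\le\|z-x_0\|^2-\|x-x_0\|^2\quad\text{for all }z\in K.$$

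**Proof.** The right side minus the left side equals $2\langle x-x_0,z-x\rangle$. This is the derivative at $t=0$ of $\|x+t(z-x)-x_0\|^2$, whose minimum over $[0,1]$ is attained at $t=0$. Hence it is nonnegative. □

## 3. Main results

The next theorem contains Theorem 1.1, because $\alpha_n(1+L)^2<a$ implies $\alpha_n(1+L)<a$.

**Theorem 3.1.** *Suppose that $T_1,\dots,T_N:C\to C$ are pseudocontractive and $L$-Lipschitz, and that $F=\bigcap_{i=1}^NF(T_i)\neq\emptyset$. Let $a,b\in(0,1)$ and $\alpha_n,\beta_n\in[0,1]$ satisfy*

(i) $b\le\alpha_n\le a/(1+L)$ *for all $n$;*

(ii) $\beta_n\to0$.

*Then, for every $x_0\in H$, the iterates $x_n$ of (1.2) are well defined and converge strongly to $P_Fx_0$.*

**Proof.** Whenever $x_n\in C$ is defined, $z_n$ and $y_n$ lie in $C$ by convexity. Put

$$u_n=x_n-y_n,\qquad v_n=\alpha_n(I-T_{[n]})y_n,\qquad e_n=\alpha_nL\|x_n-z_n\|.$$

Since $x_n-z_n=\beta_n(x_n-T_{[n]}x_n)$, the set $C_{n+1}$ consists of those $z\in C_n$ for which

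$$\|v_n\|^2-2\langle x_n-z,v_n\rangle\le2e_n\|u_n-v_n\|. \tag{3.1}$$

From $u_n=\alpha_n(x_n-T_{[n]}z_n)$, the bound $\|y_n-z_n\|\le\|u_n\|+\|x_n-z_n\|$ and (i), we get

$$\|u_n-v_n\|=\alpha_n\|u_n+T_{[n]}y_n-T_{[n]}z_n\|\le a\|u_n\|+e_n. \tag{3.2}$$

*The sets $C_n$ contain $F$.* Let $p\in F$. Then $\langle y_n-p,v_n\rangle\ge0$ by (1.1). Using this, the inequality $s^2-t^2\le2s(s-t)$ and (3.2), in that order, we find

$$\begin{aligned}
\|v_n\|^2-2\langle x_n-p,v_n\rangle&\le\|v_n\|^2-2\langle u_n,v_n\rangle=\|u_n-v_n\|^2-\|u_n\|^2\\
&\le2\|u_n-v_n\|\big(\|u_n-v_n\|-\|u_n\|\big)\le2e_n\|u_n-v_n\|.
\end{aligned}\tag{3.3}$$

Thus $p$ satisfies (3.1), which is a continuous affine inequality in $z$. By induction, every $C_n$ is closed, convex and contains $F$, so every $x_n$ is defined.

*The iterates converge.* Lemma 2.1 gives

$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2\quad\text{for all }z\in C_n. \tag{3.4}$$

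Taking $z\in F$ shows that the sequence $\|x_n-x_0\|^2$ is bounded. Taking $z=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Let $q\in C$ be the limit of $\{x_n\}$.

*The limit is $P_Fx_0$.* The $T_i$ map bounded sets to bounded sets, so $z_n,y_n,u_n,v_n$ are bounded, and $e_n\to0$ by (ii). Hence (3.1) with $z=x_{n+1}$ gives $v_n\to0$. By (3.2) and the triangle inequality,

$$(1-a)\|u_n\|\le\|v_n\|+e_n\to0. \tag{3.5}$$

Therefore $y_n\to q$, while $\|(I-T_{[n]})y_n\|\le\|v_n\|/b\to0$. For each $i$, passing to the limit along the indices with $[n]=i$ gives $(I-T_i)q=0$. So $q\in F$. Finally, letting $n\to\infty$ in (3.4) gives $\|q-x_0\|^2+\|z-q\|^2\le\|z-x_0\|^2$ for all $z\in F$. Thus $q$ is the unique point of $F$ nearest to $x_0$. □

**Remark 3.1.** The proof simplifies that of [8] in three ways.

(i) Inequalities (3.2) and (3.3) replace the computation [8, (3.1)–(3.4)]. The auxiliary point $x_n-\alpha_n(I-T_{[n]})y_n$ and its distance to $p$ never appear.

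(ii) The limit is identified through $y_n$, so no estimate showing $x_n-T_ix_n\to0$ is needed. Inequality (3.5), a direct consequence of (3.2), replaces the second Lipschitz computation leading to [8, (3.8)]. That computation is where the factor $(1+L)^2$ arose.

(iii) The Cauchy argument removes the index shifting in [8, (3.9)], weak compactness, and the quoted results [8, Lemmas 2.3 and 2.4]. Even the convexity of $F$ is not used.

Item (iii) is what one gains by inserting the argument of [10] into [8]. Items (i) and (ii) are the further simplifications made here.

**Remark 3.2.** With $N=1$ and $\beta_n=0$, Theorem 3.1 is the theorem of Yao, Liou and Marino [6], with its full range of step sizes. The value $a=1$ cannot be allowed. Indeed, take $C=H=\mathbb R$, $N=1$, $T_1x=-Lx$ with $L\ge1$, $\alpha_n=1/(1+L)$ and $\beta_n=0$. Then $y_n=0$, $C_n=\mathbb R$ and $x_n=x_0$ for all $n$, whereas $F=\{0\}$.

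We turn to operators $A:H\to H$ that are *monotone*, meaning that $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$. The next result contains [8, Theorem 3.2]. Its algorithm is not literally (1.2) with $T_i=I-A_i$, since that substitution adds the term $-\alpha_n(x_n-z_n)$ to $y_n$. We therefore check the basic estimate directly.

**Theorem 3.2.** *Suppose that $A_1,\dots,A_N:H\to H$ are monotone and $L$-Lipschitz with $L>0$, and that $\Omega=\bigcap_{i=1}^NA_i^{-1}(0)\ne\emptyset$. Let $a,b\in(0,1)$, $b\le\alpha_n\le a/L$, $\beta_n\in[0,1]$ and $\beta_n\to0$. Starting from $C_1=H$ and $x_1=x_0\in H$, set*

$$\begin{cases}
z_n=x_n-\beta_nA_{[n]}x_n,\\
y_n=x_n-\alpha_nA_{[n]}z_n,\\
C_{n+1}=\{z\in C_n:\ \|\alpha_nA_{[n]}y_n\|^2\le2\alpha_n\langle x_n-z,A_{[n]}y_n\rangle\\
\qquad\qquad+\,2\alpha_n\beta_nL\|A_{[n]}x_n\|\,\|y_n-x_n+\alpha_nA_{[n]}y_n\|\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}$$

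*Then the iterates $x_n$ are well defined and converge strongly to $P_\Omega x_0$.*

**Proof.** Put $u_n=x_n-y_n$, $v_n=\alpha_nA_{[n]}y_n$ and $e_n=\alpha_nL\|x_n-z_n\|$. The inequality defining $C_{n+1}$ is again (3.1). The bound in (3.2) holds because

$$\|u_n-v_n\|=\alpha_n\|A_{[n]}z_n-A_{[n]}y_n\|\le\alpha_nL\big(\|u_n\|+\|x_n-z_n\|\big)\le a\|u_n\|+e_n.$$

The three steps following (3.2) now apply word for word, with $A_i$, $\Omega$ and $H$ in place of $I-T_i$, $F$ and $C$. □
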